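# Learning to Bid in Several FCR Countries: An Exact Reduction and Optimal Best-of-Both-Worlds Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Potfer, Wan and Gruet (2026) showed that a flexibility provider located in one country of the European Frequency Containment Reserve (FCR) market faces a uniform-price auction. They left open the case of a provider active in several countries, which we settle here. For a provider with $K$ units in each of $m$ countries and $M$ price levels, the clearing reduces exactly to a path problem in a fixed graph. The provider's own prices and allocations reveal every weight on its path. This holds for the FCR rules and, more generally, for every network with polymatroid constraints. With $\Gamma=m^2K(K+M)(K+1)^m$, one algorithm then has regret $\mathcal O(\sqrt{\Gamma T})$ against adversarial bids and $\mathcal O(\Gamma\log T/\Delta)$ against stochastic bids with gap $\Delta$. For fixed $m$, $K\ge 2m(m+5)$, $M\ge5$ and long horizons, we prove that both bounds are optimal up to a constant factor. Under the Strong Exponential Time Hypothesis, the exponent $m$ in the running time is optimal as well.

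## 1 Introduction

European system operators buy their fastest reserve, the FCR, in a joint daily auction. Each country has a demand, and limited interconnections let it cover part of that demand abroad. Countries share one price as long as these limits do not bind. Otherwise their prices separate.

A provider that ignores its competitors' offers can use the repetition of the auction to learn how to bid. If it owns assets in several countries, it also competes with itself. An offer in one country may displace its offer in another, lower the price paid there, or saturate a border. Running one learner per country only guards against deviations in one country at a time. We ask how to compete with the best *joint* bid, and what this costs.

### 1.1 Literature review

The closest work is Potfer, Wan and Gruet (2026). Their Theorem 1 reduces the FCR market to a uniform-price auction, assuming that the provider bids in a single country. They then apply the Best-of-Both-Worlds (BOB) algorithm of Zimmert, Luo and Wei (2019) and obtain rates $\mathcal O(\log T)$ and $\mathcal O(\sqrt T)$ with unspecified constants.

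For a single uniform-price auction, Brânzei et al. (2023) represented bids as paths in an acyclic graph. Potfer et al. (2024) refined this representation and showed that market feedback acts as semi-bandit feedback. Potfer and Perchet (2025) treated stochastic opposing bids. In markets with several locations, Karaca et al. (2020) learn over an explicit menu of bids, and Baltaoglu, Tong and Zhao (2017) consider a bidder with no influence on prices.

Outside online learning, Anderson and Philpott (2002) wrote a generator's expected profit as a line integral along its offer curve. Our utility formula is a discrete, multi-country relative of that integral, after integration by parts. Ruddell (2018) derived optimality conditions for a firm at both ends of one line. De Boeck, Brotcorne and Fortz (2021) studied coupled markets with known competing bids. The use of matroids to clear spatial markets is classical; see Bikhchandani et al. (2011).

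### 1.2 Contributions

We make three contributions.

1. **Reduction.** Theorem 1 removes the single-country assumption and covers a larger class of networks. The $m$ local prices can be tracked along a single price axis, so the graph grows only linearly with $M$.
2. **Algorithm.** Theorem 2 gives explicit BOB guarantees against the best joint bid, using only local prices and allocations.
3. **Optimality.** Theorem 3 matches both guarantees jointly in $K$, $M$ and $T$, for fixed $m$ and large $T$. Proposition 1 gives the computational counterpart. Both already hold under the FCR rules.

Section 2 presents the market and the reduction. Section 3 treats the learning problem, and Section 4 concludes. Deferred proofs are in the appendix.

## 2 FCR Market Modelling and Reduction to a Path Problem

Let $\mathcal S$ be the set of countries. Country $s$ has an integer demand $D_s\ge0$ and an integer transfer capacity $\tau_s\ge1$. Put $L_s=\max\{D_s-\tau_s,0\}$, $U_s=D_s+\tau_s$ and $D=\sum_sD_s$. The feasible procurement vectors are
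$$\mathcal Y=\Big\{y\in\mathbb N^{\mathcal S}:\ L_s\le y_s\le U_s,\ \sum_s y_s=D\Big\}.\tag{1}$$

Theorems 1 and 2 only use that $\mathcal Y$ is the set of integer bases of a polymatroid. This also holds for any transport network with an integer capacity on each line, because cut functions are submodular (Fujishige, 2005).

**Bidding.** A bid offers one unit in one country. Prices are counted in ticks $0,1,\dots,M$, and a bid at $M$ means that the unit is withheld. We fix one provider, the *principal*, and denote the bids of all others by $\omega$.

**Assumption 1.** The bids of $\omega$ priced below $M$ suffice to supply some $y\in\mathcal Y$.

### 2.1 Clearing the market

An outcome consists of a set of accepted bids, with count vector $y\in\mathcal Y$, and prices $(p_s)_{s\in\mathcal S}$. Let $e_s$ denote the unit vector of country $s$. The outcome is *admissible* if:

- (i) in each country $s$, bids below $p_s$ are accepted and bids above $p_s$ are rejected;
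- (ii) $p_s\ge p_{s'}$ whenever $y+e_s-e_{s'}\in\mathcal Y$.

The market selects an admissible outcome minimizing $\sum_sy_sp_s$. For (1), this is the clearing problem of Potfer, Wan and Gruet (2026); see Appendix A.1.

For $z\in\mathbb N^{\mathcal S}$, let $\operatorname{rk}(z)=\max_{y\in\mathcal Y}\sum_s\min\{z_s,y_s\}$. Call $s$ *open at $z$* if $\operatorname{rk}(z+e_s)>\operatorname{rk}(z)$, and *closed* otherwise. By submodularity, a closed country stays closed when $z$ increases.

**Lemma 1.** *Scan all bids by non-decreasing price. Accept a bid if its country is open at the count vector of the bids scanned before it. Let $p^*_s$ be the least $j\ge0$ such that $s$ is closed at the count vector of all bids priced at most $j$. This outcome solves the clearing problem. Any other solution has the same price wherever it buys, and differs only on bids priced exactly $p_s^*$.*

We break ties by scanning the principal's bids first, in the order of its countries and then of its units.

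### 2.2 A utility-maximizing provider in several countries

The principal has $K$ units in each country $s\in[m]\subseteq\mathcal S$, with known marginal costs $0\le c_{s,1}\le\dots\le c_{s,K}\le M$. A joint bid $\mathbf b$ consists of prices $b_{s,1}\le\dots\le b_{s,K}$ for each $s\in[m]$. If the principal sells $x_s$ units in country $s$, its profit in ticks is
$$V(\mathbf b,\omega)=\sum_{s=1}^m\sum_{k=1}^{x_s}(p_s-c_{s,k}).$$
Its utility is $u=V/M$, which corresponds to prices in $[0,1]$. We write $q_s(j)=\#\{k:b_{s,k}\le j\}$ and $q(j)=(q_s(j))_{s\in[m]}$.

### 2.3 Reduction to a path problem

**The bid graph.** The vertices are a sink and the triples $(j,s,q)$ with $0\le j<M$, $s\in[m]$ and $q\in\{0,\dots,K\}^m$. The source is $(0,1,0)$, and unreachable vertices are discarded. Let $\omega_{<j}$ be the count vector of opposing bids priced below $j$, and set
$$O_s(j,q)=\mathbf 1\{s\text{ is open at }q+\omega_{<j}\}.$$
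The edges $e$, their weights $W_e(\omega)$ and their *scales* $\alpha_e$ are as follows.

| Type | Edge | $W_e(\omega)$ | $\alpha_e$ |
|---|---|---|---|
| offer | $(j,s,q)\to(j,s,q+e_s)$ | $(j-c_{s,q_s+1})\,O_s(j,q)$ | $M$ |
| price | $(j-1,m,q)\to(j,1,q)$ | $\sum_s q_s\,O_s(j,q)$ | $mK$ |
| neutral | $(j,s,q)\to(j,s+1,q)$ and $(M-1,m,q)\to$ sink | $0$ | $0$ |

A joint bid corresponds to the path $\mathcal P(\mathbf b)$ that takes one offer edge at $(j,s,\cdot)$ for each unit offered in country $s$ at price $j$. This is a bijection between joint bids and source–sink paths. The weights do not depend on $\mathbf b$.

**Theorem 1.** *For every $m\ge1$, every polymatroid network, every $\omega$ and every $\mathbf b$:*

- *(a) $V(\mathbf b,\omega)=\sum_{e\in\mathcal P(\mathbf b)}W_e(\omega)$.*
- *(b) Along $\mathcal P(\mathbf b)$, we have $O_s=\mathbf 1\{k\le x_s\}$ on the offer edge of unit $(s,k)$, and $O_s=\mathbf 1\{p_s\ge j\}$ on the price edge into level $j$. Hence $\mathbf b$ and $(x_s,p_s)_{s\in[m]}$ determine all weights on the path.*
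- *(c) $|W_e|\le\alpha_e$, and*
$$\sum_{e\in\mathcal P(\mathbf b)}\alpha_e\le2mKM,\qquad \sum_e\alpha_e\le mM(K+M)(K+1)^m.$$

*Proof sketch.* Credit each accepted unit with its own bid minus its cost. Then credit it with one more tick each time the price rises while its country remains open. By Lemma 1, both events depend only on $\omega$ and the current vertex. Appendix A.2 gives the details. ∎

For $m=1$, let $\theta_k$ be the largest $j$ with $O_1(j,k-1)=1$, or $-1$ if there is none. Part (b) gives $x=\#\{k:b_k\le\theta_k\}$ and, when $x\ge1$, $p=\max\{b_x,\theta_{x+1}\}$. These are the rules of a uniform-price auction against the bids $\beta_{K-k+1}=\theta_k$. We thus recover the single-country reduction.

## 3 Online Learning

### 3.1 Setting and notation

In round $t\le T$, the principal submits $\mathbf b^t$ against $\omega^t$. It observes only $(x_s,p_s)_{s\in[m]}$. Its regret is
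$$R_T=\max_{\mathbf b}\ \mathbb E\sum_{t=1}^T\big(u(\mathbf b,\omega^t)-u(\mathbf b^t,\omega^t)\big).$$

In the *adversarial* setting, $\omega^t$ may depend arbitrarily on past rounds. In the *stochastic* setting, the $\omega^t$ are i.i.d. Their law has *gap* $\Delta>0$ if the best joint bid is unique and its expected utility exceeds the second best by $\Delta$. An algorithm is *consistent* if $R_T=o(T^a)$ for all $a>0$ under every law with a positive gap.

### 3.2 Proposed algorithm

We use the algorithm of Zimmert, Luo and Wei (2019), with each edge weighted by its scale.

> **Algorithm 1.** Set $\hat L_e=0$ for all edges with $\alpha_e>0$. In round $t$:
>
> 1. Compute the unit source–sink flow $f$ minimizing
> $$\sum_{e:\alpha_e>0}\alpha_e\Big[f_e\hat L_e+\sqrt t\,\big(-\sqrt{f_e}+(1-f_e)\log(1-f_e)\big)\Big].$$
> 2. Walk from the source, choosing each outgoing edge with probability proportional to $f_e$. Submit the corresponding bid $\mathbf b^t$.
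> 3. Recover $W_e(\omega^t)$ on $\mathcal P(\mathbf b^t)$ by Theorem 1(b).
> 4. Add $\mathbf 1\{e\in\mathcal P(\mathbf b^t)\}\,(1-W_e(\omega^t)/\alpha_e)/f_e-1$ to each $\hat L_e$.

**Theorem 2.** *Let $\Gamma=m^2K(K+M)(K+1)^m$ and $T\ge2$. With universal constants, Algorithm 1 satisfies $R_T=\mathcal O(\sqrt{\Gamma T})$ in the adversarial setting, and $R_T=\mathcal O(\Gamma\log T/\Delta)$ in the stochastic setting with gap $\Delta$.*

*Proof.* We use Theorem 1 of Zimmert, Luo and Wei (2019) with $\gamma=1$. It concerns semi-bandits with actions in $\{0,1\}^N$, each having at most $N_0$ ones, and losses in $[-1,1]^N$. It bounds the adversarial regret by $\mathcal O(\sqrt{N_0NT})$. If the optimal action is unique and has gap $\Delta'$, it bounds the stochastic regret by $\mathcal O((N_0N\log T+N_0^2)/\Delta')$.

Replace each edge $e$ by $\alpha_e$ coordinates, each with loss $-W_e/\alpha_e$. Distinct bids give distinct actions, since the offer edges determine the bid. By Theorem 1, this is a semi-bandit problem with total loss $-V$, and we may take $N_0\le N$ with $N_0N\le2M^2\Gamma$. Their algorithm on this problem is Algorithm 1. Put $\Delta'=M\Delta$ and divide both bounds by $M$. ∎

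The scales matter even for $m=1$. The representation used by Potfer, Wan and Gruet has weights of order $K$ on all coordinates. The same general bound then gives $K\sqrt{KM(K+M)T}$, whereas Theorem 2 gives $K\sqrt{(K+M)T}$.

### 3.3 Matching lower bounds

**Theorem 3.** *For each $m\ge1$ there is $c_m>0$ with the following property. Let $M\ge5$, $K\ge2m(m+5)$ and $G=c_mK^{m+1}(K+M)$. There are costs and an FCR market (1) with $m+1$ countries such that:*

- *(a) For all large enough $T$, every algorithm has $R_T\ge\sqrt{GT}$ under some i.i.d. law.*
- *(b) For all small enough $\Delta>0$, there is a law with gap $\Delta$ under which every consistent algorithm has $\liminf_T R_T/\log T\ge G/\Delta$.*

*For all $K\ge4$ and $M\ge5$, the same holds with $G=c^mK^{m+2}$, where $c>0$ is universal.*

In the first range of parameters, the minimax regret for large $T$ is therefore
$$\Theta_m\Big(\sqrt{K^{m+1}(K+M)\,T}\Big).$$

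*Proof sketch.* We build a law under which many joint bids are exactly optimal, in the spirit of the equal-revenue instances of Kleinberg and Leighton (2003). There are about $K^m$ such bids in one construction and $K^{m-1}M$ in another. We then favour one of them slightly. The difficulty is that $m$ prices and $m$ allocations are observed together. We use alternating sums of congestion patterns, chosen so that the *joint* law of this feedback is unchanged for all but a few optimal bids. Appendices A.3–A.7 contain the proof. ∎

**Computation.** Step 1 of Algorithm 1 is a separable convex flow problem on $\mathcal O(mM(K+1)^m)$ edges. Similarly, a longest-path computation finds the best bid against a known law in time $(K+1)^m\operatorname{poly}(M,I)$. Here $I$ is the length of the input, which lists the scenarios and their rational probabilities.

**Proposition 1.** *Finding the best bid against a known law in the FCR market is NP-hard, even with $K=2$, $M=5$ and zero costs. Under the Strong Exponential Time Hypothesis (SETH), it cannot be done in time $f(m)K^{(1-\varepsilon)m}I^C$ for any function $f$ and constants $\varepsilon>0$ and $C$, even with $M=5$.*

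The proof is in Appendix A.8.

## 4 Conclusion

A provider active in several countries faces a path problem whose weights it can read from ordinary market feedback. Up to constants depending on $m$, each additional country multiplies the optimal adversarial regret by $\sqrt K$ and the optimal stochastic regret by $K$. The dependence on the price grid and on the horizon does not change.

Our lower bounds are asymptotic in $T$, and we have not optimized $c_m$. The logarithmic upper bound requires a unique optimal bid. Costs that couple the countries, and networks with loop-flow constraints, lie outside the model.

## A Appendix

We write $[z]_a^b$ for the projection of $z$ onto $[a,b]$, and $|q|$ for the sum of the coordinates of $q$.

### A.1 The clearing lemma

**Agreement with the FCR rules.** Potfer, Wan and Gruet require a common price $p$ such that $p_s\le p$ if $y_s>D_s-\tau_s$, and $p_s\ge p$ if $y_s<U_s$. This implies (ii).

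Conversely, assume (ii) and take $p=\max\{p_s:y_s>L_s\}$, with $\max\emptyset=0$. Their condition can then fail only when $y_s=0>D_s-\tau_s$ and $p_s>p$. Lowering such a price to $p$ preserves (i) and all payments.

*Proof of Lemma 1.* Add one spare element per country to the set of bids. Call a set independent if its count vector is dominated by some $y\in\mathcal Y$. This is the standard matroid associated with a polymatroid. Its rank function is $\operatorname{rk}$ applied to count vectors, and elements of one country are interchangeable. A set of bids spans the spare element of $s$ exactly when $s$ is closed at its count vector.

The scan is the greedy algorithm. By Assumption 1, it returns a base $A^*$, with count vector $y^*$, and all $p_s^*<M$. The set $A_j^*$ of accepted bids priced at most $j$ spans all bids priced at most $j$.

*Admissibility.* A bid above $p_s^*$ finds its country closed and is rejected. If a bid at price $j$ is rejected, its country is closed by level $j$, so $j\ge p_s^*$. This proves (i).

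For (ii), suppose $y^*+e_s-e_{s'}\in\mathcal Y$ with $s\ne s'$. Let $a,a'$ be the spare elements of $s,s'$, and let $f$ be an accepted bid of $s'$. Since $A^*+a-f$ is a base, $f$ lies in the unique circuit $C$ of $A^*+a$. For $j=p_s^*$, the set $A_j^*$ spans $a$, so $C\subseteq A_j^*+a$. By interchangeability, $C-f+a'$ is a circuit. Hence $A_j^*$ spans $a'$, which gives $p^*_{s'}\le p_s^*$.

*Optimality.* Let $(A,p)$ be admissible, with count vector $y$. Consider the circuit formed in $A$ by the spare element of $s$. Each bid in it comes from a country $s'$ with $y+e_s-e_{s'}\in\mathcal Y$, so its price is at most $p_{s'}\le p_s$. Therefore $p_s^*\le p_s$.

Give each element the weight $p^*_s$ of its country. By (ii), no single exchange lowers the weight of $A^*$, so $A^*$ is a minimum-weight base. Thus
$$\sum_sy_sp_s\ \ge\ \sum_sy_sp_s^*\ \ge\ \sum_sy_s^*p_s^*.$$
Equality forces $p_s=p^*_s$ whenever $y_s>0$. Together with (i) and $p\ge p^*$, this shows that $A$ and $A^*$ agree on all bids not priced exactly $p_s^*$. ∎

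### A.2 Proof of Theorem 1

Consider unit $(s,k)$ with price $j<M$, and let $(j,s,q)$ be the tail of its offer edge. The bids scanned before it have count vector $q+\omega_{<j}$. It is therefore accepted if and only if $O_s(j,q)=1$. Since closed countries stay closed, the accepted units in country $s$ are the first $x_s$.

The price edge into level $j$ has $q=q(j-1)$. Then $q+\omega_{<j}$ counts all bids priced at most $j-1$, so $O_s(j,q)=\mathbf 1\{p_s\ge j\}$. This proves (b).

By (b), the offer edges of country $s$ contribute $\sum_{k\le x_s}(b_{s,k}-c_{s,k})$. Its terms on the price edges contribute
$$\sum_{j=1}^{p_s}q_s(j-1)=\sum_{k=1}^K(p_s-b_{s,k})_+=\sum_{k\le x_s}(p_s-b_{s,k}),$$
where the last equality uses (i). Adding the two proves (a).

For (c), the bound $|W_e|\le\alpha_e$ is immediate. A path has at most $mK$ offer edges and $M$ price edges. The graph has at most $mM(K+1)^m$ offer edges and $M(K+1)^m$ price edges. ∎

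### A.3 A testing lemma

The next lemma adapts the change-of-measure arguments in Lattimore and Szepesvári (2020, Chapters 15–16). For a signed measure $\nu$ on opposing bids, $\nu^{\mathbf b}$ denotes its image under the feedback map of $\mathbf b$. Note that $u(\mathbf b,\cdot)$ is a function of that feedback.

**Lemma 2.** *Let $\mathcal D_0$ be a finitely supported law with set of optimal bids $\mathcal A$. Let $\mathcal A_1,\dots,\mathcal A_r\subseteq\mathcal A$ be disjoint, with $r\ge2$. Let $\nu_1,\dots,\nu_r$ be signed measures of total mass zero on the support of $\mathcal D_0$. Suppose that, for some $g,\chi>0$ and each $i$:*

1. *$\nu_i^{\mathbf b}=0$ for $\mathbf b\in\mathcal A\setminus\mathcal A_i$;*
2. *$\sum_o\nu_i^{\mathbf b}(o)^2/\mathcal D_0^{\mathbf b}(o)\le\chi$ for $\mathbf b\in\mathcal A_i$;*
3. *$\int u(\mathbf b,\cdot)\,d\nu_i$ is at least $g$ for one $\mathbf b_i\in\mathcal A_i$, and at most $0$ on the rest of $\mathcal A_i$.*

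*Then (a) and (b) of Theorem 3 hold with $G=rg^2/(512\chi)$.*

*Proof.* Scale each $\nu_i$ down so that the gain of $\mathbf b_i$ is exactly $g$. Under $\mathcal D_0$, every bid outside $\mathcal A$ loses at least some $\Delta_0>0$. Let $\chi'<\infty$ bound the sum in condition 2 over all $i$ and all bids. Let $N_i$ count the plays in $\mathcal A_i$, and $N_-$ the plays outside $\mathcal A$.

For small $\varepsilon$, all the laws below dominate $\mathcal D_0/2$. We bound the Kullback–Leibler divergence of each round by the $\chi^2$ divergence and use the chain rule.

(a) Take $\varepsilon=\sqrt{r/(32\chi T)}$. We may assume that the regret under $\mathcal D_0$ is at most $g\varepsilon T$, since otherwise we are done. Then $\mathbb E_0N_-\le g\varepsilon T/\Delta_0$. Choose $i$ with $\mathbb E_0N_i\le T/r$. The divergence between the histories under $\mathcal D_0$ and $\mathcal D_0+\varepsilon\nu_i$ is at most
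$$2\varepsilon^2\big(\chi T/r+\chi'g\varepsilon T/\Delta_0\big)=\tfrac1{16}+\mathcal O(T^{-1/2}).$$
This is at most $1/8$ for large $T$, uniformly over algorithms.

By Pinsker's inequality, $\mathbb EN_i\le T/2+T/4$ under $\mathcal D_0+\varepsilon\nu_i$. Under that law, each play outside $\mathcal A_i$ loses at least $g\varepsilon$. Hence $R_T\ge g\varepsilon T/4=\sqrt{GT}$.

(b) Take $\varepsilon=\Delta/g$. The law $\mathcal D_1=\mathcal D_0+\varepsilon\nu_1$ has unique optimum $\mathbf b_1$ and gap $\Delta$. For $i\ge2$, the law $\mathcal D_1+2\varepsilon\nu_i$ has unique optimum $\mathbf b_i$.

Apply the Bretagnolle–Huber inequality to the event that $\mathbf b_1$ is played more than $T/2$ times. For a consistent algorithm, the divergence between the histories under these two laws is at least $(1-o(1))\log T$. Thus, under $\mathcal D_1$,
$$8\varepsilon^2\big(\chi\,\mathbb EN_i+\chi'\,\mathbb EN_-\big)\ge(1-o(1))\log T.$$
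For small $\Delta$, plays outside $\mathcal A$ lose at least $\Delta_0/2\ge r\Delta\chi'/\chi$. Therefore
$$R_T\ge\Delta\sum_{i\ge2}\Big(\mathbb EN_i+\frac{\chi'}{\chi}\mathbb EN_-\Big)\ge(1-o(1))\frac{(r-1)g^2}{8\chi\Delta}\log T.\qquad∎$$

### A.4 The market and its scenarios

Put $\bar K=K+1$ and $h=\lfloor(M-1)/4\rfloor\ge M/8$. The countries are $0,1,\dots,m$. Set $D_s=2\bar K$ and $\tau_s=\bar K$ for $s\ge1$, and $D_0=\tau_0=2m\bar K$. Then $L_s=\bar K$ and $U_s=3\bar K$ for $s\ge1$, and $D-\sum_sL_s=3m\bar K$.

By (1), country $s$ is open at $z$ if and only if
$$z_s<L_s,\qquad\text{or}\qquad z_s<U_s\ \text{ and }\ \sum_{s'}\big([z_{s'}]_{L_{s'}}^{U_{s'}}-L_{s'}\big)<3m\bar K.$$
We use two kinds of opposing bids. Both satisfy Assumption 1.

**Separate scenarios.** Place $U_0$ bids at price $0$ in country $0$. Then $O_s(j,q)=\mathbf 1\{q_s+(\omega_{<j})_s<\bar K\}$, so the countries $s\ge1$ do not interact. Each receives one of the following.

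- $F(j)$ consists of $\bar K$ bids at price $j$. The principal sells $q_s(j)$ units at price $j$.
- $E(d;j_0,j_1)$, for $1\le d\le K$ and $j_0<j_1$, consists of $\bar K-d$ bids at $j_0$ and $\bar K$ bids at $j_1$. The price is $[b_{s,d}]_{j_0}^{j_1}$.

In $E(d;j_0,j_1)$, the principal sells $q_s(j_0)$ units if $b_{s,d}\le j_0$. It sells $d$ units if $j_0<b_{s,d}\le j_1$, and $q_s(j_1)<d$ units otherwise. Hence
$$\text{revenue}\le d\,[b_{s,d}]_{j_0}^{j_1}+j_0\,\#\{k>d:b_{s,k}\le j_0\},\tag{2}$$
with equality if and only if $b_{s,d}\le j_1$. The revenue in $E(1;0,j_1)$ is exactly $b_{s,1}\mathbf 1\{b_{s,1}\le j_1\}$.

**Linked scenarios.** The parameters are levels $j_0<j_1$, an integer $0\le R\le m\bar K$, and a pair $(\ell_s,a_s)$ for each $s\in[m]$. Place the following bids at price $j_0$.

- For a pair $(\ell_s,\bar K)$ with $0\le\ell_s\le\bar K$, place $\bar K-\ell_s$ bids in country $s$.
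- For a pair $(0,a_s)$ with $0\le a_s\le K$, place $3\bar K-a_s$ bids in country $s$.
- In country $0$, place $3m\bar K-R-\sum_{s:a_s\le K}(2\bar K-a_s)\ge0$ bids.

At price $j_1$, place $U_s$ more bids in every country. Then $O_s(j,q)=1$ for $j\le j_0$, and $O_s(j,q)=0$ for $j>j_1$. For $j_0<j\le j_1$,
$$O_s(j,q)=\mathbf 1\{q_s<\ell_s\}+\mathbf 1\{\ell_s\le q_s<a_s\}\,\mathbf 1\Big\{\sum_{s'=1}^m\big([q_{s'}]_{\ell_{s'}}^{a_{s'}}-\ell_{s'}\big)<R\Big\}.\tag{3}$$

### A.5 Two families of optimal bids

We work with finite measures and normalize them in A.6.

**Quantity countries.** Fix an integer $1\le n\le K/2$ and $\eta\in[0,1]$. A *quantity country* has zero costs. Its *candidate* bids, labelled by $q_s\in\{K-n,\dots,K\}$, offer $q_s$ units at price $h$ and the rest at $4h$.

Set $\lambda_k=0$ for $k\le K-n$. With $\Lambda_k=\sum_{i\le k}\lambda_i$, define
$$3k\lambda_k=12+\eta+\Lambda_{k-1}\qquad(K-n<k\le K).\tag{4}$$
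At step $k$, the quantity $12+\eta+\Lambda_{k-1}$ is multiplied by $1+1/(3k)$. Hence $\Lambda_K\le13(e^{1/3}-1)<6$.

Let $\mu_\eta$ be the following measure on separate scenarios, of total mass at most $17$.

- With mass $10$, the quantity countries independently receive $F(h)$ with probability $9/10$, and $F(3h)$ otherwise.
- With mass $1$, they all receive $E(1;0,h)$.
- With mass $\lambda_k$, they all receive $E(k;h,4h)$.

Any other country in $[m]$ receives $F(0)$. Call unit $k$ of a quantity country *misplaced* if $k\le K-n$ and $b_{s,k}>h$, or if $k>K-n$ and $h<b_{s,k}\le3h$.

**Lemma 3.** *In a quantity country, the profit integrated against $\mu_\eta$, plus $\eta hq_s(h)$, is maximized exactly by the candidates. Any bid falls short of the maximum by at least $h$ per misplaced unit.*

*Proof.* Leave $E(1;0,h)$ aside. By (2), the objective is at most $\sum_k\psi_k(b_{s,k})$, where
$$\psi_k(b)=h(9+\eta+\Lambda_{k-1})\mathbf 1\{b\le h\}+3h\,\mathbf 1\{b\le3h\}+k\lambda_k[b]_h^{4h}.$$
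Equality holds if and only if $b_{s,K}\le4h$.

For $k\le K-n$, the function $\psi_k$ is maximal on $[0,h]$ and at least $9h$ lower elsewhere. For $k>K-n$, equation (4) shows that $\psi_k$ takes the same value on $[0,h]$ and on $[4h,M]$. It is strictly lower in between. On $(h,3h]$ it is lower by at least $h(k\lambda_k-3)\ge h$.

Finally, the revenue in $E(1;0,h)$ is maximal exactly when $b_{s,1}=h$. This forces all bids in $[0,h]$ to equal $h$. ∎

**First family.** All $m$ countries are quantity countries, $n=\lfloor K/2\rfloor$, and $\mu=\mu_0$. By Lemma 3, the optimal joint bids are the candidates $q\in\{K-n,\dots,K\}^m$.

**Second family.** Assume $K\ge2m(m+5)$, and put
$$n=\Big\lfloor\frac K{2m(m+5)}\Big\rfloor,\quad H=2mn,\quad k_*=(m+2)H+\frac H2,\quad k_1=(m+4)H.$$
Then $K/(2(m+5))\le H\le K/(m+5)$.

Countries $1,\dots,m-1$ are quantity countries. Country $m$ has $c_{m,k}=h\mathbf 1\{k>k_*\}$. Its candidates offer $H-1$ units at $2h$ and all the others at a common price $\pi\in(2h,3h]$. Joint candidates are labelled $(q,\pi)$, with $q\in\{K-n,\dots,K\}^{m-1}$.

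For $0\le i\le m+1$, let $P_i$ be the linked scenario with levels $(0,3h)$, all pairs equal to $(0,\bar K)$, and
$$R=d_i:=(m-1)K+(i+2)H.$$
Put $d=\sum_id_i$ and $w=H^2/(3Kd)\le1$. Since $d\le(m+2)mK$, the weight $w$ is bounded below by a positive constant depending only on $m$.

For $2h\le j\le3h$, let $g_j(x)=jx-h(x-k_*)_+$. The slopes of $g_j$ lie in $[h,3h]$. Define
$$\kappa_j=\frac{H+wd}{g_j(K)-g_j(H-1)}\qquad(2h<j<3h),\tag{5}$$
and let $\kappa_{2h}$ be half of this expression at $j=2h$. All $\kappa_j$ are at most $2/h$.

The measure $\mu$ is the sum of three parts:

- the measure $\mu_w$;
- mass $w$ on each $P_i$;
- separate scenarios in which the quantity countries receive $F(0)$. Country $m$ receives $E(1;0,2h)$, $E(H;0,3h)$ and $F(3h)$ with mass $1$ each, and $F(j)$ with mass $\kappa_j$ for $2h\le j<3h$.

Its total mass is bounded in terms of $m$ alone.

**Lemma 4.** *The maximizers of $\int V\,d\mu$ are exactly the candidates $(q,\pi)$.*

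*Proof.* Fix any joint bid. Let $N$ be the number of misplaced units in the quantity countries. Put
$$N'=K-q_m(3h),\qquad \sigma=\sum_{s<m}q_s(h),\qquad \bar\pi=[b_{m,k_1}]_{2h}^{3h}.$$
Then
$$\sigma\ge(m-1)K-H/2-N,\qquad\sum_{s<m}q_s(3h)\le\sigma+N.\tag{6}$$

*Revenue in $P_i$.* By (3), $P_i$ acts like $E(d_i;0,3h)$ on the merged list of the principal's bids. If $N\le H/2$, then $\sigma+k_1\ge d_i$ by (6), so the revenue is at most $d_i\bar\pi$. Otherwise it is at most $3hd_i\le d_i\bar\pi+2d_ihN/H$.

*Cost in $P_{m+1}$.* We claim that $x_m\ge d_{m+1}-\sigma-N-N'$. If at least $d_{m+1}$ units are sold, this follows from the second inequality in (6). Otherwise $x_m=K-N'$, and the first inequality gives $d_{m+1}-\sigma-N\le K$. This proves the claim. The cost is at least $h(x_m-k_*)$.

Since $w(2d/H+1)\le H/K\le1/2$, we obtain
$$w\sum_iV(\mathbf b,P_i)\le wd\bar\pi+wh\sigma-wh(d_{m+1}-k_*)+hN/2+hN'.\tag{7}$$
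A candidate $(q,\pi)$ obtains in $P_i$ the price $\pi$ in every country and the allocation
$$(q,\ x_0+iH),\qquad x_0=x_0(q):=2H+(m-1)K-|q|\in[2H,5H/2].\tag{8}$$
Only $i=m+1$ incurs a cost, so (7) is an equality on candidates.

*Quantity countries.* Combine $wh\sigma+hN/2$ with their profits. By Lemma 3, the term $hN/2$ offsets at most half of any shortfall. The sum is therefore maximized exactly by their candidates.

*Country $m$.* Its profit in $F(0)$ is at most $0$, and equals $0$ on candidates. Use (2) and the identity
$$[b_{m,k}]_{2h}^{3h}=2h+\sum_{j=2h}^{3h-1}\mathbf 1\{q_m(j)<k\}.$$
Up to a constant, and with equality on candidates, the remaining terms are at most
$$b_{m,1}\mathbf 1\{b_{m,1}\le2h\}+\big[g_{3h}(K-N')+hN'\big]+\sum_{j=2h}^{3h-1}\phi_j(q_m(j)),$$
where
$$\phi_j(x)=H\mathbf 1\{x<H\}+wd\,\mathbf 1\{x<k_1\}+\kappa_jg_j(x).$$
The first term is maximal only at $b_{m,1}=2h$. The bracket is maximal only at $N'=0$, because $g_{3h}$ has slopes at least $2h$.

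Since $g_j$ is strictly increasing, $\phi_j$ can be maximal only at $H-1$, $k_1-1$ or $K$. With $\kappa_j$ as in (5), we have $\phi_j(H-1)=\phi_j(K)$. Moreover $\phi_j(k_1-1)<\phi_j(K)$, because
$$\kappa_j\big(g_j(K)-g_j(k_1-1)\big)>\frac H{3hK}\,hH=wd.$$
For $j=2h$, halving the coefficient leaves $H-1$ as the only maximizer. These conditions together describe exactly the candidates. ∎

### A.6 Enlarging the support

Our perturbations use linked scenarios. We must add these to the support without breaking any tie.

Let $\varphi(x)=K(K+1)/x-x-1$, which is decreasing and vanishes at $K$. Give mass $1$ to each pair $(\ell,\bar K)$ with $0\le\ell\le\bar K$. Give mass $\varphi(a-1)-\varphi(a)$ to each pair $(0,a)$ with $2\le a\le K$. For $1\le x\le K$, the pairs with $\ell\le x<a$ have total mass $K(K+1)/x$. The normalized law $\xi$ therefore satisfies
$$x\,\xi(\ell\le x<a)=\text{constant}\qquad(1\le x\le K).\tag{9}$$

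Let $\rho$ be the law of a linked scenario with the following independent parameters.

- $R$ is uniform on $\{0,\dots,m\bar K\}$.
- Each quantity country draws its pair from $\xi$.
- In the first family, the levels are $(h,3h)$.
- In the second family, the levels are $(j-1,j)$ with $j$ uniform on the integers of $(2h,3h]$, and country $m$ has the pair $(0,\bar K)$.

**Lemma 5.** *In each family, there is a law $\mathcal D_0$ whose optimal bids are exactly the candidates and whose support contains that of $\rho$. It is proportional to $\mu'+\delta\rho$, where $\delta>0$ is arbitrarily small and $\mu'$ differs from $\mu$ only by $\mathcal O(\delta)$ changes in the masses (4) and (5).*

*Proof.* We first show that, on candidates, $\int V\,d\rho$ is a sum of functions of one label each. Condition on the levels. For $0\le v\le mK$, the probability $\mathbb P(R>v)$ is affine in $v$. By (3) and independence, there are functions $A_s,B_s$, not depending on the levels, such that for $j_0<j\le j_1$,
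$$\mathbb E\,O_s(j,q)=A_s(q_s)-\mathbb P(\ell_s\le q_s<a_s)\sum_{s'\ne s}B_{s'}(q_{s'}).$$

A quantity country earns $q_s\big(j_0+(j_1-j_0)O_s(j_0+1,q(j_0))\big)$. By (9), each cross term in its expected profit depends on a single label.

For country $m$ in the second family, apply Theorem 1 to its terms at level $j$. The cross term equals
$$-\Big(\sum_{s<m}B_s(q_s)\Big)\big[g_j(q_m(j))-g_{j-1}(q_m(j-1))\big].$$
Summed over $j\in(2h,3h]$, the bracket telescopes to $g_{3h}(K)-g_{2h}(H-1)$, which does not depend on $\pi$.

Hence $\int V\,d\rho=\sum_sf(q_s)+f_0(\pi)$ on candidates, where the sum runs over the quantity countries. The function $f$ is common to them by symmetry, and $f_0$ is absent in the first family.

Now treat the masses (4) and (5) as unknowns. All candidates tie under $\mu'+\delta\rho$ provided that
$$h(12+\eta+\Lambda_{k-1}-3k\lambda_k)+\delta\big(f(k)-f(k-1)\big)=0\qquad(K-n<k\le K)$$
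and, in the second family,
$$\kappa_j\big(g_j(K)-g_j(H-1)\big)-H-wd+\delta\big(f_0(j)-f_0(j+1)\big)=0\qquad(2h<j<3h).$$
This linear system is triangular with nonzero diagonal, so its solution is within $\mathcal O(\delta)$ of (4) and (5). For small $\delta$, the masses stay positive and the finitely many other bids stay strictly suboptimal. ∎

We take $\delta$ small enough that the total mass at most doubles.

### A.7 Proof of Theorem 3

We apply Lemma 2 to each family, with $\mathcal D_0$ given by Lemma 5. All scenarios used below lie in the support of $\rho$.

**First family.** Let $\omega(\ell,R)$ be the linked scenario with levels $(h,3h)$ and pairs $(\ell_s,\bar K)$. A candidate $q'$ always sells $q'$ in such a scenario. In $\omega(\ell,0)$, its price in country $s$ is $3h$ if $q_s'<\ell_s$, and $h$ otherwise. In $\omega(\ell,1)$, the prices are the same unless $q'\le\ell$, in which case they all equal $3h$.

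For a candidate $q$, define
$$\nu_q=\sum_{J\subseteq[m]}(-1)^{|J|}\big(\delta_{\omega(q-\mathbf 1_J,1)}-\delta_{\omega(q-\mathbf 1_J,0)}\big).$$
If $q'\not\le q$, every term has zero image under the feedback map of $q'$. If $q_s'\le q_s-2$ for some $s$, the terms cancel in pairs according to whether $s\in J$. Hence $\nu_q$ is visible only on the set $\mathcal A_q$ of candidates of the form $q'=q-\mathbf 1_S$.

Identify a feedback with the set of countries whose price is $3h$. For $q'=q-\mathbf 1_S$, the image of $\nu_q$ is
$$\sum_{J\subseteq S}(-1)^{|J|}\big(\delta_{[m]}-\delta_{S\setminus J}\big).$$
Profit is additive over countries, so
$$\int V(q',\cdot)\,d\nu_q=\begin{cases}2h|q|&S=\emptyset,\\-2hq_s'&S=\{s\},\\0&|S|\ge2.\end{cases}\tag{10}$$

Keep the labels $q$ for which all $K-q_s$ are even. Their sets $\mathcal A_q$ are disjoint. For $K\ge4$, there are $r=(\lfloor K/4\rfloor+1)^m\ge2$ of them. By (10), we may take $g=hK/M\ge K/8$.

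The image of $\nu_q$ has $\ell_1$-norm at most $2^{m+1}$. By the first part of $\mu_0$, each price pattern has $\mathcal D_0$-probability at least $10^{1-m}/34$. So we may take $\chi=14\cdot40^m$. Lemma 2 gives
$$G\ge c^mK^{m+2}\tag{11}$$
for a universal $c>0$.

**Second family.** Fix a candidate $(q,j)$, and let $x_0=x_0(q)$ be as in (8). Let $\omega(\ell,R)$ now have levels $(j-1,j)$, pairs $(\ell_s,\bar K)$ for $s<m$, and the pair $(0,\bar K)$ for country $m$. Define the polynomials
$$Q_{-1}(z)=z,\qquad Q_0(z)=-(1+z),\qquad Q_1(z)=1,$$
$$\Theta(z)=(-1)^mz^{x_0}\frac{(1-z^H)^{m+1}}{(1-z)^{m-1}}.$$
Checking the cases $v\le-1$, $v=0$ and $v\ge1$ shows that, for every integer $v$,
$$\sum_{i=-1}^1Q_i(z)\,z^{-(v-i)_+}=(1-z)\mathbf 1\{v=0\}.\tag{12}$$

For $\ell\in q+\{-1,0,1\}^{m-1}$, let $\nu_{q,j}$ assign to $\omega(\ell,R)$ the coefficient of $z^R$ in
$$\Theta(z)\prod_{s<m}Q_{\ell_s-q_s}(z).$$
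Since $\Theta(1)=0$, these masses sum to zero for each fixed $\ell$. They are supported on $x_0\le R\le x_0+(m+1)H\le K$.

Consider any candidate $(q',\pi)$, and put $X=R-\sum_{s<m}(q_s'-\ell_s)_+$. The sum is at most $(m-1)(n+1)\le H$, so $H\le X\le K$. By (3), there are three cases.

- If $\pi>j$, the allocation is $(q',H-1)$ and all prices are $j$.
- If $\pi<j$, the allocation is $(q',K)$. The price is $j$ in the countries $s<m$ with $q_s'<\ell_s$, and $j-1$ in the others.
- If $\pi=j$, the allocation is $(q',X)$ and all prices are $j$.

In the first two cases the feedback does not depend on $R$, so the image of $\nu_{q,j}$ is zero. In the third case, (12) shows that the signed law of $X$ has generating function
$$\Theta(z)(1-z)^{m-1}\mathbf 1\{q'=q\}=(-1)^mz^{x_0}(1-z^H)^{m+1}\mathbf 1\{q'=q\}.$$

Thus $(q,j)$ is the only candidate that sees $\nu_{q,j}$. For this candidate, the image puts mass $(-1)^{m+i}\binom{m+1}i$ on $X=x_0+iH$, for $0\le i\le m+1$. By (8), these are exactly the feedbacks produced by the scenarios $P_i$. Their $\mathcal D_0$-probabilities are bounded below in terms of $m$ alone, so $\chi$ is bounded in terms of $m$ alone.

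The profit is $j(|q|+X)-h(X-k_*)_+$. A finite difference of order $m+1\ge2$ annihilates the affine part. Only the last atom exceeds $k_*$, and it has mass $-1$. The gain in ticks is therefore
$$h\big(x_0+(m+1)H-k_*\big)\ge hH/2.$$

Suppose $M>K$, so that $h\ge2$. Lemma 2 applies with singletons $\mathcal A_i$, with $r=(n+1)^{m-1}h$ and with $g=H/16$. It gives
$$G\ge c_m'K^{m+1}M\tag{13}$$
for some $c_m'>0$ depending only on $m$.

Use (11) when $M\le K$ and (13) when $M>K$. This proves the main statement, and (11) is the last statement of the theorem. ∎

### A.8 Proof of Proposition 1

Take a $k$-CNF formula with $v$ variables. Split the variables into $m\ge k$ blocks of size at most $\lceil v/m\rceil$. Use the first family with $M=5$, $n=2^{\lceil v/m\rceil}-1$ and $K=2n$. The label $q_s$ encodes an assignment of block $s$.

For each set $S$ of $k$ countries, form $\rho_S$ and the measures $\nu_q$, $q\in\{K-n,\dots,K\}^S$, as in A.6 and A.7, using only the countries of $S$. Give every other country the pair $(\bar K,\bar K)$. By (3), these other countries neither affect nor depend on the countries of $S$.

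The profit under $\rho=\sum_S\rho_S$ is additive and symmetric in the labels. The proof of Lemma 5 therefore applies and yields a law $\mathcal D_0$ whose optimal bids are the candidates.

By (10), the matrix $\big(\int V(q',\cdot)\,d\nu_q\big)_{q',q}$, indexed by the labels on $S$, is triangular with positive diagonal. Each clause depends only on the labels in some set $S$. Solving one triangular system per clause thus gives a signed measure $\nu$, of total mass zero, such that $\int V(q',\cdot)\,d\nu$ is the number of clauses satisfied by $q'$. For small $\varepsilon'>0$, every best bid against $\mathcal D_0+\varepsilon'\nu$ is a candidate satisfying as many clauses as possible.

All profits are integers in $[0,4mK]$. All masses solve rational linear systems of size polynomial in $(mK)^k$ and the length of the formula. Every nonzero gap in expected profit is at least the inverse of a common denominator. So $\delta$ and $\varepsilon'$ need only polynomially many bits, and the instance is built in time polynomial in the same quantities.

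Taking $k=3$ and $m=v$ gives $K=2$ and proves NP-hardness.

For the second claim, fix $k$ and take $m$ constant. The supposed algorithm decides satisfiability in time
$$2^{(1-\varepsilon)v+\mathcal O((C+1)kv/m)}\operatorname{poly}(v),$$
where we may assume $\varepsilon<1$. For $m$ large enough, this is $\mathcal O(2^{(1-\varepsilon/2)v})$. Since this holds for every $k$, it contradicts SETH. ∎
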